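\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ns}{n^\star}
\newcommand{\oP}{o_{\Pro}}
\newcommand{\OP}{O_{\Pro}}

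\title{The Price of Sparsity at Every Density and Noise Level:\\ Exact Limits for Recovery from Sparse Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximate recovery of a binary signal with $s$ ones among $p$ coordinates from $n$ linear measurements. Each measurement has on average $d$ non-zero Gaussian coefficients and noise of variance $\sigma^2$. Chaabouni and Gamarnik gave a sufficient sample size when $\sigma$ is fixed and $ds/p\to\infty$. For $s=o(p)$ we remove both assumptions and determine the optimal error.

Let $\ns$ be $\log\binom ps$ divided by the information carried by one measurement. We prove that recovery has an all-or-nothing transition if and only if $\ns d/p\to\infty$. The transition is then at $\ns$, and maximum likelihood attains it. This covers every $d$ when $\sigma$ is fixed, and answers two questions of Chaabouni and Gamarnik.

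When $\ns d/p$ is bounded, the optimal error follows a non-trivial curve. We compute it, outside an exceptional set of boundary parameters, in each of the regimes $ds/p\to\infty$, $ds/p\to t\in(0,\infty)$ and $ds/p\to0$. In the middle regime it is governed by the maximum-weight independent set of a sparse random bipartite graph. The results also hold for linear sparsity when $d$ and the signal-to-noise ratio diverge.
\end{abstract}

\tableofcontents

\section{Introduction}

Compressed sensing, sparse regression and group testing all ask for the location of a few active coordinates from a small number of aggregate observations. In the linear version of the problem one observes a matrix $X\in\R^{n\times p}$ and
\begin{equation}\label{eq:model}
Y=X\beta^\star+Z,\qquad Z\sim\calN(0,\sigma^2I_n),
\end{equation}
where $\beta^\star\in\{0,1\}^p$ is the indicator of an unknown set $S$ of size $s$. The aim is to find as much of $S$ as possible.

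For a dense Gaussian matrix, Reeves, Xu and Zadik \cite{RXZ} proved an \emph{all-or-nothing} transition, conjectured by Gamarnik and Zadik \cite{GZ}. Slightly more than $2s\log(p/s)/\log(1+s/\sigma^2)$ samples recover almost all of $S$, and slightly fewer recover no positive fraction. Their converse assumes that $s\le p^{1/2-c}$ and that $s/\sigma^2$ exceeds a large constant. Niles-Weed and Zadik \cite{NZ} proved such transitions for noiseless discrete channels, including Bernoulli group testing.

\subsection{Sparse measurements and the all-or-nothing regime}

Sparse matrices are cheaper to store and to apply. Suppose that each entry of $X$ is standard Gaussian with probability $d/p$ and zero otherwise. A row then meets $S$ in $\tau=ds/p$ non-zero entries on average. Wang, Wainwright and Ramchandran \cite{WWR} gave necessary conditions for exact recovery in the three regimes $\tau\to\infty$, $\tau\to t\in(0,\infty)$ and $\tau\to0$.

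Chaabouni and Gamarnik \cite[Theorem 1]{CG} supplied a sufficient condition in the first regime. If $\sigma$ is fixed and $\tau\to\infty$, they show that the maximum-likelihood estimator (MLE) recovers all but a vanishing fraction of $S$ once
\begin{equation}\label{eq:CG}
n\ge(1+\varepsilon)\,\frac{2\log\binom ps}{\log(ds/p)}.
\end{equation}
Among the questions they leave open are the following two. What sample size suffices when $\tau$ does not diverge? And is the transition all-or-nothing? The converse they use rules out only exact recovery.

Our first result answers both. Let $I$ be the mutual information between $(X\beta^\star)_1$ and $Y_1$, and put
\begin{equation}\label{eq:nstar}
\ns=\frac{\log\binom ps}{I}.
\end{equation}
Theorem~\ref{thm:aon} gives an all-or-nothing transition at $\ns$ whenever $\ns d/p\to\infty$. The noise level may depend on $p$. For fixed $\sigma$ and $s=o(p)$ the condition holds for every $d$.

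Up to lower-order terms, \eqref{eq:nstar} appears in \cite{WWR} as a necessary condition for exact recovery. Our proof uses the conditional information densities and the change of measure of Scarlett and Cevher \cite{SC}, who derived general bounds for i.i.d.\ designs and evaluated them for dense Gaussian models and group testing. We apply these tools to the posterior distribution. First-moment bounds on posterior overlaps were used for planted subgraphs by Mossel et al.\ \cite{MNSSZ}.

\subsection{Beyond all-or-nothing}

The ratio $\ns d/p$ is the mean number of non-zero entries in a column at the threshold. It stays bounded when the noise is small enough. This happens, for instance, in the normalization of \cite{WWR}, where the non-zero entries are amplified to preserve the power of a row, whenever $\tau$ is bounded and $s$ is a power of $p$.

Our second result, Theorem~\ref{thm:curve}, shows that the transition is then never all-or-nothing, and computes the optimal error as a function of $nd/p$. For example, let $s=o(p)$ and $\tau\to\infty$. At every noise level, the sharp sample size for missing less than a fraction $\delta$ of the support is
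\[
\max\Big\{n_0,\ \frac pd\log\frac1\delta\Big\},\qquad\text{where $n_0$ is the largest root of }\ n_0=\ns\big(1-e^{-n_0d/p}\big).
\]

When $\tau$ has a finite positive limit the answer is combinatorial. Up to $o(s)$ coordinates, the part of $S$ that cannot be recovered maximizes $|U|-\kappa|\partial U|$ over $U\subseteq S$. Here $\partial U$ is the set of rows that meet $U$, and $\kappa$ is the limit of $\log(1/\sigma)/\log(p/s)$. The closest earlier idea that we know of is due to Lee, Pernice, Rajaraman and Zadik \cite{LPRZ}, who describe the recoverable part of a planted subgraph through its dense subgraphs. The limit of our optimization problem is of a kind known from work on matchings and load balancing \cite{BLS,LLM,AS,DA}.

\subsection{Outline and Notations}

Section~\ref{sec:aon} treats the all-or-nothing regime and Section~\ref{sec:curve} the complementary one. The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:conclusion} lists open problems, and the appendix proves two auxiliary results.

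Limits are taken as $p\to\infty$, logarithms are natural, and w.h.p.\ means with probability tending to one. We put
\[
\gamma=\frac dp,\qquad \tau=\gamma s,\qquad \snr=\frac{\tau}{\sigma^2},\qquad L=\log\frac ps,\qquad H=\log\binom ps,
\]
so that $sL\le H\le s(L+1)$. We write $\calS$ for the family of $s$-subsets of $[p]$, $\phi$ for the density of $\calN(0,\sigma^2)$, $h(\cdot)$ for differential entropy, and $\Pi_\mu$ for a Poisson variable of mean $\mu$. The positive constants $c,C$ do not depend on $p$ and may change from line to line.

\section{All-or-Nothing Recovery using Sparse Measurements}\label{sec:aon}

\subsection{Setting}

We consider \eqref{eq:model} with $X_{ij}=B_{ij}N_{ij}$, where $B_{ij}\sim\mathrm{Ber}(\gamma)$ and $N_{ij}\sim\calN(0,1)$. The support $S$ is uniform on $\calS$. All these variables and $Z$ are independent. Throughout the paper,
\[
s\to\infty,\qquad 1\le d=o(p),\qquad s/p\to\alpha\in[0,1),
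\]
and $\sigma=\sigma_p>0$. If $\alpha=0$ we assume nothing more. If $\alpha>0$ we also assume $d\to\infty$ and $\snr\to\infty$. Both regimes of \cite[Theorem 1]{CG} are included.

An \emph{estimator} is a possibly randomized function $\hat S$ of $(X,Y)$ with values in $\calS$. Its error is
\[
\err(\hat S)=\frac{|\hat S\,\triangle\,S|}{2s}=\frac{|S\setminus\hat S|}{s}.
\]
A blind guess has error $1-\alpha+\oP(1)$. The MLE minimizes $\|Y-X\mathbf 1_T\|_2$ over $T\in\calS$.

\begin{definition}[Optimal error]
The optimal error \emph{lies in} $[e_-,e_+]$ if every estimator has error at least $e_--\oP(1)$ and some estimator has error at most $e_++\oP(1)$. It \emph{equals} $e$ if this holds with $e_-=e_+=e$.
\end{definition}

After a random relabelling of the columns, the error of an estimator has the same law for every support. Our upper bounds therefore hold for each fixed signal.

Let $f_k$ be the density of $X_{11}+\dots+X_{1k}+Z_1$. It is the mixture of the laws $\calN(0,\sigma^2+K)$ over $K\sim\mathrm{Bin}(k,\gamma)$. The information in \eqref{eq:nstar} is the one-dimensional integral
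\[
I=-\int f_s\log f_s-\tfrac12\log(2\pi e\sigma^2),\qquad\text{and}\qquad \ns=H/I.
\]

\subsection{Results}

\begin{theorem}[All-or-nothing transition]\label{thm:aon}
Suppose that $\ns d/p\to\infty$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $n\ge(1+\varepsilon)\ns$, the error of the MLE tends to $0$ in probability.
\item If $n\le(1-\varepsilon)\ns$, the error of every estimator tends to $1-\alpha$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof1}.

\begin{proof}[Proof sketch]
Take $s=o(p)$, and group the competing supports by the set $U\subseteq S$ that they miss. Condition on the true columns and on the noise. Relative to the truth, the expected total likelihood of a group is about $\exp(|U|L-J_U)$, where $J_U$ is a sum of $n$ independent information densities. By concavity of entropy, $\E J_U\ge nI|U|/s$. The hypothesis $\ns d/p\to\infty$ lets us replace $J_U$ by this bound for all $2^s$ sets at once. The exponent is then at most $(|U|/s)(H-nI)+o(H)$, which is largest at $U=\varnothing$ above $\ns$ and at $U=S$ below $\ns$. In the second case a change of measure gives a matching lower bound on the total likelihood.
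\end{proof}

\begin{corollary}[Fixed noise, every density]\label{cor:fixed}
If $\sigma$ is fixed, both conclusions of Theorem~\ref{thm:aon} hold. Moreover
\[
\ns\sim
\begin{cases}
2\log\binom ps\big/\log(ds/p), & ds/p\to\infty,\\[3pt]
s\log(p/s)\big/\mathcal I(t), & ds/p\to t\in(0,\infty),\\[3pt]
2\sigma^2(p/d)\log(p/s), & ds/p\to0,
\end{cases}
\]
where $\mathcal I(t)=h\big(N\sqrt{\sigma^2+\Pi_t}\big)-\frac12\log(2\pi e\sigma^2)$ and $N\sim\calN(0,1)$ is independent of $\Pi_t$.
\end{corollary}

We make two comments.
\begin{itemize}
\item \textbf{Comparison with earlier work.} The sufficiency half of the first line is \eqref{eq:CG}, for which \cite{CG} also gives an exponential bound on the failure probability. The converse half is the strengthening conjectured in \cite[Remark 2.1]{CG}, here for both sublinear and linear sparsity. The other two lines settle the sparser regimes for $s=o(p)$.
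\item \textbf{Price of sparsity.} For fixed $\sigma$ and $s=o(p)$, the ratio of $\ns$ to the dense value $2sL/\log s$ is asymptotic to $(\log s)/(2I)$ at every density. The expected number of non-zero entries at the threshold satisfies $\ns d\ge2\sigma^2pL$, because $I\le\tau/(2\sigma^2)$. Equality holds asymptotically when $ds/p\to0$. Once $d=o(p/s)$, further sparsity therefore costs samples and no longer reduces the number of entries to be stored.
\end{itemize}

\section{Partial Recovery beyond All-or-Nothing}\label{sec:curve}

\subsection{Setting}

We keep the model of Section~\ref{sec:aon} and turn to the case where $\ns d/p$ is bounded. The relevant sample sizes are of order $p/d$, and we assume
\begin{equation}\label{eq:lambda}
nd/p\to\lambda\in(0,\infty),\qquad \ns d/p\to\lambda^\star\in[0,\infty).
\end{equation}
When $\tau$ is bounded, which forces $\alpha=0$, we also assume that the limits
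\begin{equation}\label{eq:kappa}
\kappa=\lim\frac{\log(1/(\sigma\tau))}{L},\qquad a=\lim\frac1{2\sigma^2L}
\end{equation}
exist. This can always be arranged along a subsequence. We shall see that \eqref{eq:lambda} implies $\kappa,a\in(0,\infty]$.

For finite $\kappa$, two objects describe the answer. The first is the compound Poisson variable
\[
\xi=\sum_{i=1}^{\Pi_\lambda}\min\{aN_i^2,\kappa\},
\]
with independent standard normal $N_i$. If $a=\infty$ then $\xi=\kappa\Pi_\lambda$. For the second, let $t,x>0$ and consider the following equations for the laws of two non-negative variables:
\begin{equation}\label{eq:rde}
\sfC\overset d=\Big(x-\sum_{i=1}^{\Pi_\lambda}\sfR_i\Big)_+,\qquad
\sfR\overset d=\Big(\kappa-\sum_{i=1}^{\Pi_t}\sfC_i\Big)_+.
\end{equation}
Here $\sfC_i$ and $\sfR_i$ are copies of $\sfC$ and $\sfR$, and all variables are independent. Define
\begin{equation}\label{eq:Psi}
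\Psi(x)=\max\Big\{\E\sfC+\frac\lambda t(\E\sfR-\kappa)+\lambda\,\E\min(\sfC,\sfR)\Big\},
\end{equation}
where the maximum is over the solutions of \eqref{eq:rde}. By Proposition~\ref{prop:cavity} below, $\Psi$ is well defined and convex.

\subsection{Results}

\begin{theorem}[The optimal error curve]\label{thm:curve}
In the setting above the following hold.
\begin{enumerate}
\item If $\tau\to\infty$, the optimal error equals
\[
\begin{cases}
1-\alpha, & \lambda<\lambda^\star(1-e^{-\lambda}),\\
(1-\alpha)e^{-\lambda}, & \lambda>\lambda^\star(1-e^{-\lambda}).
\end{cases}
\]
\item If $\tau\to t\in(0,\infty)$ and $\kappa<\infty$, it lies in $[\Psi'(1-),\Psi'(1+)]$. For given $t$ and $\lambda$, this interval is a single point for all but countably many $\kappa$.
\item If $\tau\to0$ and $\kappa<\infty$, it lies in $[\Pro(\xi<1),\Pro(\xi\le1)]$. This interval is a single point unless $1/\kappa$ is an integer.
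\item If $\tau$ is bounded and $\kappa=\infty$, it equals $e^{-\lambda}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof2}. Combining the two theorems gives the following.

\begin{corollary}[Phase diagram]\label{cor:diagram}
Assume only the setting of Section~\ref{sec:aon}.
\begin{enumerate}
\item Call $\bar n$ an all-or-nothing threshold if, for every $\varepsilon\in(0,1)$, the optimal error equals $1-\alpha$ for $n\le(1-\varepsilon)\bar n$ and $0$ for $n\ge(1+\varepsilon)\bar n$. Such a threshold exists if and only if $\ns d/p\to\infty$.
\item Suppose that $\tau\to\infty$, so that $\ns\sim2H/\log(1+\snr)$. Fix $\delta\in(0,1-\alpha)$ and $\varepsilon\in(0,1)$. Let $n_0\ge0$ be the largest root of $n_0=\ns(1-e^{-n_0d/p})$, and put
\[
n_\delta=\max\Big\{n_0,\ \frac pd\log\frac{1-\alpha}\delta\Big\}.
\]
Then $\sup_{\hat S}\Pro(|\hat S\,\triangle\,S|<2\delta s)$ tends to $1$ if $n\ge(1+\varepsilon)n_\delta$, and to $0$ if $n\le(1-\varepsilon)n_\delta$.
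\end{enumerate}
\end{corollary}

\begin{remark}[Limitations]
The estimator in Theorem~\ref{thm:curve} is a sample from the posterior, computed in part 4 after adding noise to $Y$. We make no claim about the MLE in this regime, nor about running time. We do not determine the optimal error at equality in part 1, or at the exceptional values of $\kappa$ in parts 2 and 3.
\end{remark}

Table~\ref{tab:summary} collects the results for $s=o(p)$.

\begin{table}[ht]
\centering
\caption{Thresholds and optimal errors for $s=o(p)$, away from boundary parameters. The last two errors assume $\kappa<\infty$. Sufficiency in the upper left entry, for fixed $\sigma$, is due to \cite{CG}.}\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\hline
 & $\ns d/p\to\infty$: threshold & $\ns d/p\to\lambda^\star$: error at $n\sim\lambda p/d$\\
\hline
$ds/p\to\infty$ & $2sL/\log(1+\snr)$ & $1$ if $\lambda<\lambda^\star(1-e^{-\lambda})$, otherwise $e^{-\lambda}$\\
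$ds/p\to t$ & $sL/I$ & $\Psi'(1)$\\
$ds/p\to0$ & $sL/I$ & $\Pro(\xi<1)$\\
\hline
\end{tabular}
\end{table}

The formulas can be read as follows.
\begin{itemize}
\item \textbf{Recovery below $\ns$.} In part 1 a fraction $e^{-\lambda}$ of the columns is empty. The measurements only have to describe the remaining entropy $(1-e^{-\lambda})H$. Most of the support can therefore be recovered with a constant factor fewer than $\ns$ samples when $\lambda^\star$ is large but finite.
\item \textbf{Sharing of measurements.} Locating one coordinate costs $L$ nats, and in part 2 a row that meets $S$ provides $\kappa L$ nats. A set $U$ with $|U|>\kappa|\partial U|$ is not determined by the rows that meet it. In part 3 rows are rarely shared, so each coordinate succeeds or fails on its own.
\item \textbf{A diverging SNR does not imply all-or-nothing.} The next example shows this.
\end{itemize}

\begin{example}
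Give the non-zero entries variance $p/d$ and the noise variance $1$, as in \cite{WWR}. In our normalization $\sigma^2=d/p$ and $\snr=s$. Take $s\sim p^{1/2}$ and $d\sim p^{2/5}$. Then $\tau\to0$, $a=\infty$ and $\kappa=4/5$. At $n\sim\lambda p^{3/5}$ the optimal error equals $\Pro(\Pi_\lambda\le1)=(1+\lambda)e^{-\lambda}$, for every $\lambda>0$.
\end{example}

\section{All-or-Nothing Recovery using Sparse Measurements: Proofs}\label{sec:proof1}

\subsection{Preliminaries}

By symmetry we may condition on $S$ whenever this is convenient. For $U\subseteq[p]$ let $W_{i,U}=\sum_{j\in U}X_{ij}$. For $U\subseteq S$ define
\[
\imath_{i,U}=\log\frac{\phi(Z_i)}{f_{|U|}(W_{i,U}+Z_i)},\qquad J_U=\sum_{i=1}^n\imath_{i,U}.
\]
Thus $J_\varnothing=0$ and $\E J_S=nI$. In statements about a single row we drop the index $i$, and write $K_U$ for the number of its non-zero entries in $U$.

Every subsequence has a further subsequence along which one of the following holds:
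\[
\text{(A) }\tau\to\infty,\ \snr\to\infty;\qquad
\text{(B) }\sigma\ge1,\ \snr=O(1);\qquad
\text{(C) }\sigma\le1,\ \tau=O(1).
\]
It suffices to argue in each case separately. Cases (B) and (C) force $\alpha=0$. The next lemma is proved in Appendix~\ref{app:row}.

\begin{lemma}[One measurement]\label{lem:row}
Let $U\subseteq S$ and $k=|U|\ge1$. The constants below are uniform in $U$.
\begin{enumerate}
\item[(i)] $\E e^{-\imath_U}=1$, $\ \imath_U\ge-Z^2/(2\sigma^2)$, and $(k/s)I\le\E\imath_U\le I$.
\item[(ii)] $I\le\frac12\log(1+\snr)$, and the ratio of the two sides tends to $1$ if $\tau\to\infty$.
\item[(iii)] In case (C), $I\asymp\tau b$ with $b=\min\{\sigma^{-2},1+\log_+(1/(\sigma\tau))\}$, and
\begin{equation}\label{eq:pointwise}
\imath_U\le2\tau+\frac{(W_U+Z)^2-Z^2}{2\sigma^2},\qquad
\imath_U\le\log\frac1{\sigma\tau}+\log\frac sk+\frac{(W_U+Z)^2}2+C.
\end{equation}
\item[(iv)] In cases (B) and (C), $\E(\imath_U)_+^2\le CI(1+I/\tau)$.
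\end{enumerate}
\end{lemma}

The likelihood of $T\in\calS$ relative to the truth is
\[
w(T)=\prod_{i=1}^n\frac{\phi(Y_i-W_{i,T})}{\phi(Z_i)}.
\]
For $\calT\subseteq\calS$ put $w(\calT)=\sum_{T\in\calT}w(T)$. Then $w(S)=1$, the MLE maximizes $w$, and the posterior probability of $\calT$ is $w(\calT)/w(\calS)$. A \emph{posterior sample} is drawn from this law, independently of $S$ given $(X,Y)$. We write $X_S$ for the columns of $X$ indexed by $S$.

\begin{lemma}[First moment and change of measure]\label{lem:plant}
Let $U\subseteq S$ and $k=|U|$.
\begin{enumerate}
\item[(i)] If $S\setminus T=U$, then $\E[w(T)\mid X_S,Z]=e^{-J_U}$.
\item[(ii)] For every $x>0$, $\ \Pro\big(w(\calS)\le x\binom{p-s+k}{k}e^{-J_U}\big)\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Y_i-W_{i,T}=W_{i,U}+Z_i-W_{i,T\setminus S}$. Averaging $\phi$ of this quantity over the $k$ columns of $T\setminus S$ gives $f_k(W_{i,U}+Z_i)$. This proves (i).

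For (ii), put $V=S\setminus U$. Let $\bar P$ be the law of $(X,Y)$ when the support is uniform among the $s$-sets containing $V$. Let $Q$ be the law under which $X$ has its usual distribution and the $Y_i-W_{i,V}$ are i.i.d.\ with density $f_k$, independently of $X$. Then
\[
\Lambda=\frac{d\bar P}{dQ}=\binom{p-s+k}k^{-1}\sum_{T\supseteq V}\prod_{i=1}^n\frac{\phi(Y_i-W_{i,T})}{f_k(Y_i-W_{i,V})},
\]
and $\bar P(\Lambda\le x)=\E_Q[\Lambda;\Lambda\le x]\le x$. The function $\Lambda$ is invariant under permutations of the columns outside $V$. It therefore has the same law under $\bar P$ as under the support $S$. Under that support the product equals $w(T)e^{J_U}$, and (ii) follows.
\end{proof}

Let $\calS_k=\{T\in\calS:|S\setminus T|=k\}$. Define $r_k\in[-\infty,1]$ by $|\calS_k|=\binom sk\binom{p-s}k=e^{r_kH}$. The bound $\binom mk\le(em/k)^k$ gives
\begin{equation}\label{eq:count1}
r_k\le\frac ks\Big(1+\frac{2\log(es/k)}L\Big)\le\frac ks+\frac2L\qquad(k\ge1).
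\end{equation}
For every $\delta>0$ there is $c=c(\alpha,\delta)>0$ such that, for large $p$,
\begin{equation}\label{eq:count2}
|k/s-(1-\alpha)|\ge\delta\quad\Longrightarrow\quad r_k\le1-c.
\end{equation}
For $\alpha=0$ this follows from \eqref{eq:count1}. For $\alpha>0$ it follows from Hoeffding's inequality for the hypergeometric law, since then $H=O(s)$.

\begin{lemma}\label{lem:nothing}
If the error of a posterior sample tends to $1-\alpha$ in probability, then so does the error of every estimator.
\end{lemma}

\begin{proof}
Let $u_T=(\mathbf 1_T-(s/p)\mathbf 1)/\sqrt s$. Then $\|u_T\|_2\le1$ and $\langle u_S,u_T\rangle=1-s/p-\err(T)$. Put $\Sigma=\E[u_Su_S^\top\mid X,Y]$, and let $T$ be a posterior sample. For any estimator,
\[
\E\langle u_S,u_{\hat S}\rangle^2=\E\,u_{\hat S}^\top\Sigma u_{\hat S}\le\big(\E\|\Sigma\|_F^2\big)^{1/2}=\big(\E\langle u_S,u_T\rangle^2\big)^{1/2}\to0.\qedhere
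\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:aon}}

The main estimate is the following. Put $g_k=\max\{r_k,k/s\}\le1$.

\begin{proposition}\label{prop:uniform}
Suppose that $\gamma\ns\to\infty$ and $n\ge\ns/2$. For every $\eta>0$, w.h.p.,
\[
J_U\ge(g_{|U|}-\eta)\,nI\qquad\text{for all }U\subseteq S.
\]
\end{proposition}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{thm:aon}]
Let $n\ge\ns/2$, so that $nI\ge H/2\ge cs$. The event in Proposition~\ref{prop:uniform} depends only on $(X_S,Z)$. By Lemma~\ref{lem:plant}(i), Markov's inequality and a union bound over $k$, w.h.p.
\begin{equation}\label{eq:shell}
w(\calS_k)\le\exp\big(r_kH-g_knI+2\eta nI\big)\qquad\text{for all }k.
\end{equation}

\emph{Part 1.} Fix $\delta>0$. For $k\ge\delta s$ the exponent in \eqref{eq:shell} is at most
\[
-g_k(nI-H)+2\eta nI\le-\Big(\frac{\delta\varepsilon}{1+\varepsilon}-2\eta\Big)nI.
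\]
For small $\eta$ we get $\sum_{k\ge\delta s}w(\calS_k)<1=w(S)$ w.h.p. The MLE then has error less than $\delta$.

\emph{Part 2.} An estimator may ignore rows, and $\ns\to\infty$. We may therefore assume $\varepsilon<1/3$ and $n=\lfloor(1-\varepsilon)\ns\rfloor\ge\ns/2$.

Let $D=J_S/(nI)-1$, which has mean zero. Since $g_s=1$, Proposition~\ref{prop:uniform} shows that its negative part $D_-$ tends to $0$ in probability. Also $D_-\le1+(J_S)_-/(nI)$ and $\E(J_S)_-\le\E e^{-J_S}=1$. Hence $\E|D|=2\E D_-\to0$. Lemma~\ref{lem:plant}(ii) with $U=S$ now gives, w.h.p.,
\[
w(\calS)\ge\exp(H-nI-\eta H).
\]
If $|k/s-(1-\alpha)|\ge\delta$, then \eqref{eq:count2}, \eqref{eq:shell} and $g_k\ge r_k$ give
\[
w(\calS_k)\le\exp\big((1-c)(H-nI)+2\eta H\big).
\]
Since $H-nI\ge\varepsilon H$, these values of $k$ have total posterior probability at most $(s+1)e^{-(c\varepsilon-3\eta)H}$. This tends to $0$ for small $\eta$. Lemma~\ref{lem:nothing} completes the proof.
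\end{proof}

\subsubsection{Proof of Proposition \ref{prop:uniform}}

\begin{proof}
\emph{Cases (B) and (C).} Here $L\to\infty$ and $I/\tau=H/(s\gamma\ns)=o(L)$. Lemma~\ref{lem:row}(iv) gives $\E(\imath_U)_+^2=o(IL)$, uniformly in $U$. For $\rho\in(0,1]$ and real $y$,
\[
e^{-\rho y}-1+\rho y\le\rho^2\big(e^{-y}-1+y+y_+^2\big).
\]
Indeed, for $y\le0$ one compares power series, and for $y>0$ the left side is at most $\rho^2y^2/2$. With Lemma~\ref{lem:row}(i) and $k=|U|$, this yields
\[
\log\E e^{-\rho\imath_U}\le-\rho\,(k/s)I+\rho^2\,o(IL).
\]
Take $\rho=8/(\eta L)$. Since $nI/L\ge s/2$, Chernoff's bound gives
\[
\Pro\big(J_U<(k/s-\eta/2)nI\big)\le\exp\big(-(4-o(1))\,nI/L\big)\le e^{-s}.
\]
A union bound over the $2^s$ sets and \eqref{eq:count1} finish these cases.

\emph{Case (A).} Now $I\sim\frac12\log\snr\to\infty$. By Lemma~\ref{lem:row}(i), every $J_U$ is at least $-\|Z\|_2^2/(2\sigma^2)$, and $\|Z\|_2^2/\sigma^2=\oP(nI)$. By \eqref{eq:count1} we can choose $\eta'\in(0,\eta/2)$ such that $g_k\le\eta/2$ for $k<\eta's$. This handles such $k$.

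Let $k\ge\eta's$, so that $\gamma k\to\infty$. The components of $f_k$ with $K\ge1$ have total density at most
\[
\E\big[(2\pi K)^{-1/2};K\ge1\big]\le\Big(\E\frac1{1+K}\Big)^{1/2}\le(\gamma k)^{-1/2}.
\]
Hence $f_k\le e^{-\gamma k}\phi+(\gamma k)^{-1/2}$. The set $A=\{y:e^{-\gamma k}\phi(y)>(\gamma k)^{-1/2}\}$ has Lebesgue measure at most $(\gamma k)^{1/2}e^{-\gamma k}$. Call row $i$ \emph{bad} for $U$ if $W_{i,U}+Z_i\in A$. Separating $K_U=0$ from $K_U\ge1$, we see that a row is bad with probability at most $2e^{-\gamma k}$.

The probability that some $U$ with $|U|\ge\eta's$ has at least $\eta'n$ bad rows is thus at most $2^s4^n\exp(-\eta'^2n\tau)$. This tends to $0$, because $\tau\to\infty$ and $n\tau/s=\gamma n\to\infty$. On a row that is not bad,
\[
\imath_{i,U}\ge\tfrac12\log(\eta'\,\snr)-2-Z_i^2/(2\sigma^2).
\]
On the bad rows we use Lemma~\ref{lem:row}(i). This gives $J_U\ge(1-\eta'-\oP(1))nI$, uniformly over these $U$.
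\end{proof}

\subsection{Proof of Corollary \ref{cor:fixed}}

\begin{proof}
Lemma~\ref{lem:row}(ii) gives $\gamma\ns\ge2\tau L/\log(1+\tau/\sigma^2)\ge2\sigma^2L$. The middle term diverges if $L\to\infty$ or $\tau\to\infty$, and one of these always holds. So Theorem~\ref{thm:aon} applies.

The formula for $\tau\to\infty$ is Lemma~\ref{lem:row}(ii). If $\tau\to t$, then $f_s$ converges pointwise to the density of $N\sqrt{\sigma^2+\Pi_t}$. We have $e^{-2\tau}\phi\le f_s\le\phi(0)$, so $|\log f_s(y)|\le C(1+y^2)$. The fourth moments of $f_s$ are bounded. Hence the entropies converge, and $I\to\mathcal I(t)$.

If $\tau\to0$, write $I$ as an average of Kullback--Leibler divergences:
\[
I=\E\,D\big(\calN(W_S,\sigma^2)\,\|\,f_s\big)\ge\Pro(K_S=1)\,\E\,D\big(\calN(N,\sigma^2)\,\|\,f_s\big).
\]
Here $\Pro(K_S=1)\sim\tau$ and $f_s\to\phi$ in $L^1$. Lower semicontinuity of the divergence and Fatou's lemma give $\liminf I/\tau\ge1/(2\sigma^2)$. Lemma~\ref{lem:row}(ii) gives the matching upper bound.
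\end{proof}

\section{Partial Recovery beyond All-or-Nothing: Proofs}\label{sec:proof2}

For $U\subseteq[p]$, let $\partial U$ be the set of rows with a non-zero entry in some column of $U$. We begin with a converse that holds at every noise level.

\begin{lemma}[Empty columns]\label{lem:empty}
If $\gamma n\to\lambda\in(0,\infty)$, every estimator has error at least $(1-\alpha)e^{-\lambda}-\oP(1)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of zero columns of $X$. Then $|E|/p$ and $|E\cap S|/s$ tend to $e^{-\lambda}$ in probability. Given $(X,Y)$ and $S\setminus E$, the set $S\cap E$ is a uniform subset of $E$ of known size. Hence $|\hat S\cap S\cap E|=\alpha|\hat S\cap E|+\oP(s)$. Moreover
\[
|(\hat S\cap S)\setminus E|\le\alpha|\hat S\setminus E|+(1-\alpha)|S\setminus E|.
\]
Adding the two gives $|\hat S\cap S|/s\le\alpha+(1-\alpha)(1-e^{-\lambda})+\oP(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve} when $\tau\to\infty$}

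\begin{proof}
By \eqref{eq:lambda}, $n\sim\lambda s/\tau$, so $n\log\tau=o(s)$. Also $I=H/\ns\ge c\tau L$. Lemma~\ref{lem:row}(ii) then shows that $\sigma\to0$ and $I\sim\log(1/\sigma)$. Thus $n\log(1/\sigma)/H\to\lambda/\lambda^\star$. Put $\theta=\lambda/\lambda^\star$ if $\lambda^\star>0$, and $\theta=2$ if $\lambda^\star=0$. Define
\[
\psi(y)=e^{-\lambda(1-y)}-\theta y,\qquad y\in[0,1].
\]
This function is strictly convex. Its unique maximizer is $y^\star=1$ if $\lambda<\lambda^\star(1-e^{-\lambda})$, and $y^\star=0$ if $\lambda>\lambda^\star(1-e^{-\lambda})$.

\emph{Step 1: counting.} For $R\subseteq[n]$ put $y_R=|R|/n$, $x_R=e^{-\lambda(1-y_R)}$, and
\[
\calC_R=\{j\in[p]:\partial\{j\}\subseteq R\},\qquad \calT_R=\{T\in\calS:T\,\triangle\,S\subseteq\calC_R\}.
\]
Columns belong to $\calC_R$ independently, with probability $(1-\gamma)^{n-|R|}=x_R+o(1)$. There are $2^n=e^{o(s)}$ sets $R$. By Hoeffding's inequality, $|\calC_R|/p$ and $|\calC_R\cap S|/s$ are therefore $x_R+\oP(1)$, uniformly in $R$. Since $x_R\ge e^{-\lambda}$, Stirling's formula gives, uniformly in $R$,
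\[
\log|\calT_R|=\log\binom{|\calC_R|}{|\calC_R\cap S|}=(x_R+\oP(1))H.
\]
Fix $\eta>0$ and apply \eqref{eq:count2} inside $\calC_R$. There is $c_\eta>0$ such that w.h.p., for all $R$, at most $e^{(x_R-c_\eta)H}$ sets $T\in\calT_R$ satisfy $|\err(T)-(1-\alpha)x_R|>\eta$.

\emph{Step 2: the total weight.} Every $T\in\calT_\varnothing$ has $w(T)=1$. So $\log w(\calS)\ge(\psi(0)-\oP(1))H$.

Suppose that $y^\star=1$, so that $\lambda^\star>0$. Since $\Pro(\tau/2\le K_S\le2\tau)\to1$, we have $f_s(y)\ge c\tau^{-1/2}e^{-y^2/\tau}$. Therefore $J_S\le n\log(1/\sigma)+\OP(n\log\tau)=(\theta+\oP(1))H$. Lemma~\ref{lem:plant}(ii) with $U=S$ gives $\log w(\calS)\ge(\psi(1)-\oP(1))H$. For both values of $y^\star$ we conclude that
\begin{equation}\label{eq:total}
\log w(\calS)\ge(\psi(y^\star)-\oP(1))H.
\end{equation}

\emph{Step 3: the posterior.} Let $\partial(T\,\triangle\,S)=R$, so that $T\in\calT_R$. Given the mask $B$, the differences $W_{i,S}-W_{i,T}$ are independent Gaussians. They have variance at least $1$ for $i\in R$, and vanish otherwise. Consequently, uniformly in $T$,
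\[
\E[w(T)\mid B,Z]\le\sigma^{|R|}e^{\|Z\|_2^2/(2\sigma^2)}\le\exp\big(-(\theta y_R-\oP(1))H\big).
\]
Sum this bound over the $T$ for which $|y_R-y^\star|>\eta$ or $|\err(T)-(1-\alpha)x_R|>\eta$. By Step 1, the sum is w.h.p.\ at most $e^{(\psi(y^\star)-c)H}$ for some $c>0$. By Markov's inequality and \eqref{eq:total}, these sets have vanishing posterior probability.

As $\eta$ is arbitrary, a posterior sample has error $(1-\alpha)e^{-\lambda(1-y^\star)}+\oP(1)$. The matching converse is Lemma~\ref{lem:nothing} if $y^\star=1$, and Lemma~\ref{lem:empty} if $y^\star=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve} when $\tau$ is bounded}

Here $L\to\infty$, and \eqref{eq:lambda} gives $I/\tau\ge cL$. Lemma~\ref{lem:row}(ii) implies $\sigma\to0$, so we are in case (C). Lemma~\ref{lem:row}(iii) then gives $b\ge cL$, that is, $a>0$ and $\kappa>0$. From now on the hypothesis on $\ns$ is used only through these facts.

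We need three propositions. The first reduces the statistical problem to an optimization over subsets of $S$. Recall that $\calG$ is submodular if $\calG(U\cup V)+\calG(U\cap V)\le\calG(U)+\calG(V)$ for all $U,V$.

\begin{proposition}[Reduction]\label{prop:reduction}
Let $s=o(p)$. Let $\calG$ be a submodular function on the subsets of $S$, determined by $(S,X)$. Suppose that
\[
\max_{U\subseteq S}|J_U-L\,\calG(U)|=\oP(sL),
\]
and that for each $x>0$, $\ s^{-1}\max_{U\subseteq S}\{x|U|-\calG(U)\}$ converges in probability to a constant $\Theta(x)$. Then $\Theta$ is convex and the optimal error lies in $[\Theta'(1-),\Theta'(1+)]$.
\end{proposition}

\begin{proposition}[Information in a set of columns]\label{prop:approx}
In case (C), suppose that $\gamma n=O(1)$, and let $\ell=\log(1/(\sigma\tau))$. Then
\[
\max_{U\subseteq S}\Big|J_U-\sum_{i\in\partial U}\min\Big\{\frac{(W_{i,U}+Z_i)^2}{2\sigma^2},\ \ell\Big\}\Big|=\OP(s).
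\]
\end{proposition}

\begin{proposition}[The limiting optimum]\label{prop:cavity}
Let $\tau\to t$ and $\gamma n\to\lambda$, with $t,\lambda,\kappa,x\in(0,\infty)$. Then the maximum in \eqref{eq:Psi} is attained, and
\[
\frac1s\max_{U\subseteq S}\{x|U|-\kappa|\partial U|\}\longrightarrow\Psi(x)\qquad\text{in probability.}
\]
\end{proposition}

The first two are proved below, and the third in Appendix~\ref{app:cavity}.

\begin{proof}[Proof of Theorem \ref{thm:curve}, parts 2--4]
\emph{Part 2.} We have $n=O(s)$, $\ell\sim\kappa L$ and $\sigma\sqrt{2\ell}\to0$. Call row $i$ exceptional if $|W_{i,U}+Z_i|\le\sigma\sqrt{2\ell}$ for some $U\subseteq S$ with $i\in\partial U$. Given the mask, this involves fewer than $2^{K_S}$ distinct sums, each Gaussian with variance at least $1$. A row is thus exceptional with probability at most $\sigma\sqrt{2\ell}\,\E2^{K_S}\to0$, and there are $\oP(s)$ exceptional rows.

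On all other rows of $\partial U$ the minimum in Proposition~\ref{prop:approx} equals $\ell$. So Proposition~\ref{prop:reduction} applies to the submodular function $\calG(U)=\kappa|\partial U|$, and $\Theta=\Psi$ by Proposition~\ref{prop:cavity}. Displaying the dependence on $\kappa$, the same proposition gives $\Psi_\kappa(x)=\kappa\Psi_1(x/\kappa)$. The convex function $\Psi_1$ is differentiable outside a countable set, which proves the last assertion.

\emph{Part 3.} For $j\in S$ put $\xi_j=\sum_{i:B_{ij}=1}\min\{aN_{ij}^2,\kappa\}$. These variables are i.i.d.\ and converge in law to $\xi$. The expected number of non-zero entries of $X_S$ that share a row with another one is at most $n\tau^2=o(s)$. Since $\sigma\to0$, bounded convergence gives
\[
\E\Big|\frac1L\min\Big\{\frac{(N_{ij}+Z_i)^2}{2\sigma^2},\ell\Big\}-\min\{aN_{ij}^2,\kappa\}\Big|\to0.
\]
We sum this over the non-zero entries of $X_S$, of which there are $O(s)$ in expectation. By Proposition~\ref{prop:approx}, Proposition~\ref{prop:reduction} applies with $\calG(U)=\sum_{j\in U}\xi_j$. The law of large numbers gives $\Theta(x)=\E(x-\xi)_+$, whose one-sided derivatives at $1$ are $\Pro(\xi<1)$ and $\Pro(\xi\le1)$. The atoms of $\xi$ are integer multiples of $\kappa$.

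\emph{Part 4.} The converse is Lemma~\ref{lem:empty}. For the upper bound we may assume that $\tau$ converges. Fix $\kappa'>1$, and add independent Gaussian noise to $Y$ so that the new noise level $\sigma'$ satisfies $\log(1/(\sigma'\tau))=\kappa'L$. As $d\ge1$, we have $\log(1/\tau)\le L$. Hence $\log(1/\sigma')\ge(\kappa'-1)L$, and the new model has parameters $\kappa'$ and $a=\infty$.

If $\tau\to0$, part 3 gives error $\Pro(\kappa'\Pi_\lambda\le1)=e^{-\lambda}$. If $\tau\to t>0$, bound $|U|$ by the number of zero columns of $X_S$ plus the number of non-zero entries of $X_S$ in the rows $\partial U$. Proposition~\ref{prop:cavity} then yields
\[
xe^{-\lambda}\le\Psi_{\kappa'}(x)\le xe^{-\lambda}+\frac\lambda t\,\E(x\Pi_t-\kappa')_+.
\]
So $\Psi_{\kappa'}'(1+)\le\Psi_{\kappa'}(2)-\Psi_{\kappa'}(1)\to e^{-\lambda}$ as $\kappa'\to\infty$. We apply part 2 and let $\kappa'$ grow slowly with $p$.
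\end{proof}

\subsubsection{Proof of Proposition \ref{prop:reduction}}

\begin{proof}
\emph{Step 1: the missed set is a near-maximizer.} Let $F(U)=|U|L-J_U$. For $0\le k\le s$,
\[
\binom{p-s}k\le e^{kL+s},\qquad\binom{p-s+k}k\ge e^{kL}.
\]
Apply Lemma~\ref{lem:plant}(i) with Markov's inequality, and Lemma~\ref{lem:plant}(ii) with $x=e^{-s}$, to each $U\subseteq S$. With probability at least $1-2(2/e)^s$,
\[
w(\{T:S\setminus T=U\})\le e^{F(U)+2s}\ \text{ for all }U,\qquad w(\calS)\ge e^{\max F-s}.
\]
Let $T$ be a posterior sample and $M=S\setminus T$. It follows that $F(M)\ge\max F-4s$ with probability at least $1-3(2/e)^s$. Write $F_x(U)=x|U|-\calG(U)$. Since $L\to\infty$,
\begin{equation}\label{eq:nearmax}
F_1(M)\ge\max F_1-\oP(s).
\end{equation}

\emph{Step 2: achievability.} The function $\Theta$ is a limit of convex functions. For $\eta>0$ we have $\max F_{1+\eta}\ge F_1(M)+\eta|M|$. By \eqref{eq:nearmax},
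\[
\err(T)=\frac{|M|}s\le\frac{\Theta(1+\eta)-\Theta(1)}\eta+\oP(1).
\]
Now let $\eta\downarrow0$.

\emph{Step 3: converse.} Fix $\eta\in(0,1/2)$, and let $U_0$ be a maximizer of $F_{1-\eta}$, chosen as a function of $(S,X)$. From $\max F_{1-2\eta}\ge F_{1-\eta}(U_0)-\eta|U_0|$ we get
\begin{equation}\label{eq:U0}
\frac{|U_0|}s\ge\frac{\Theta(1-\eta)-\Theta(1-2\eta)}\eta-\oP(1).
\end{equation}
Submodularity of $\calG$ and optimality of $U_0$ give
\[
F_1(M\cup U_0)-F_1(M)\ge F_1(U_0)-F_1(M\cap U_0)\ge\eta|U_0\setminus M|=\eta|U_0\cap T|.
\]
By \eqref{eq:nearmax}, $|U_0\cap T|=\oP(s)$. With $\pi_j=\Pro(j\in S\mid X,Y)$, this says that $\E\sum_{j\in U_0}\pi_j=o(s)$. For any estimator and any $\zeta>0$,
\[
\E|\hat S\cap U_0|\le\E\big|\{j\in U_0:\pi_j>\zeta\}\big|+\E\big|\{j\in\hat S\cap S:\pi_j\le\zeta\}\big|\le\frac{o(s)}\zeta+\zeta s.
\]
The last term is bounded by conditioning on $(X,Y,\hat S)$. Thus every estimator misses all but $\oP(s)$ elements of $U_0$. The difference quotient in \eqref{eq:U0} tends to $\Theta'(1-)$ as $\eta\downarrow0$.
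\end{proof}

\subsubsection{Proof of Proposition \ref{prop:approx}}

\begin{proof}
Put $\zeta_i=Z_i^2/(2\sigma^2)$ and $\bar W_i=|Z_i|+\sum_{j\in S}|X_{ij}|$. Then
\begin{equation}\label{eq:envelope}
\E\sum_{i\in\partial S}(1+\zeta_i+\bar W_i^2)=O(n\tau)=O(s).
\end{equation}
Let $k=|U|\ge1$.

\emph{Rows outside $\partial U$.} By \eqref{eq:pointwise}, their contribution to $J_U$ is at most $2n\tau=O(s)$. A row in $\partial S\setminus\partial U$ contributes at least $-\zeta_i$. The rows outside $\partial S$ contribute $\Sigma_k=\sum_{i\notin\partial S}\log(\phi(Z_i)/f_k(Z_i))$, which depends on $U$ only through $k$. As $\E e^{-\Sigma_k}=1$, we have $\min_k\Sigma_k\ge-s$ w.h.p.

\emph{Rows in $\partial U$.} Let $m_i$ be the minimum in the statement. The bound
\[
f_k(y)\le\phi(y)+\frac\tau{\sqrt{2\pi}}=\frac{e^{-y^2/(2\sigma^2)}+e^{-\ell}}{\sqrt{2\pi}\,\sigma}
\]
and the two bounds in \eqref{eq:pointwise} give
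\[
-\zeta_i-\log2\le\imath_{i,U}-m_i\le\log(s/k)+\bar W_i^2+C.
\]
By \eqref{eq:envelope} it remains to bound $|\partial U|\log(s/k)$. The Cauchy--Schwarz inequality gives
\[
|\partial U|\log\frac sk\le\Big(\sum_{j\in S}|\partial\{j\}|^2\Big)^{1/2}\sqrt k\,\log\frac sk=\OP(s),
\]
uniformly in $U$. Here we used that the column degrees have bounded second moment and that $\sqrt k\log(s/k)\le\sqrt s$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:diagram}}

\begin{proof}
\emph{Part 1.} If $\gamma\ns\to\infty$, apply Theorem~\ref{thm:aon}. Otherwise pass to a subsequence along which $\gamma\ns$ has a finite limit and the other parameters of Section~\ref{sec:curve} have limits. At $n\sim\lambda/\gamma$ the optimal error is bounded away from $0$, by Lemma~\ref{lem:empty}. We claim that for all large $\lambda$ it is also bounded away from $1-\alpha$.

This is immediate in parts 1, 3 and 4 of Theorem~\ref{thm:curve}. In part 2, call a row private to $j\in S$ if its only non-zero entry within $S$ is in column $j$. The number of such rows converges in law to $\Pi_{\lambda e^{-t}}$. A column with more than $2/\kappa$ private rows belongs to no maximizer of $2|U|-\kappa|\partial U|$. Hence
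\[
\Psi'(1+)\le\Psi(2)-\Psi(1)\le\Pro\big(\Pi_{\lambda e^{-t}}\le2/\kappa\big)<1,
\]
which proves the claim. The sample sizes $\lambda/\gamma$ and $4\lambda/\gamma$ cannot both lie in $[\bar n/2,3\bar n/2]$, so no all-or-nothing threshold $\bar n$ exists.

\emph{Part 2.} The optimal success probability is monotone in $n$, and $n_\delta\to\infty$. We may therefore take $n\sim(1\pm\varepsilon)n_\delta$, and assume that $\gamma\ns\to\lambda^\star\in[0,\infty]$. If $\lambda^\star=\infty$, then $n_\delta\sim\ns$ and Theorem~\ref{thm:aon} applies.

Otherwise $\gamma n_0\to\lambda_0$, the largest root of $\lambda_0=\lambda^\star(1-e^{-\lambda_0})$. Put $\lambda_1=\log((1-\alpha)/\delta)$. If $\lambda>\max\{\lambda_0,\lambda_1\}$, part 1 of Theorem~\ref{thm:curve} gives error $(1-\alpha)e^{-\lambda}<\delta$. If $0<\lambda<\lambda_0$, it gives error $1-\alpha>\delta$. If $\lambda<\lambda_1$, Lemma~\ref{lem:empty} shows that every estimator has error larger than $\delta$ w.h.p.
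\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For sublinear sparsity, the nature of recovery from sparse Gaussian measurements is decided by the column degree $\ns d/p$. When it diverges, the transition is all-or-nothing and takes place at $\ns$. When it is bounded, the limiting error is given by Theorem~\ref{thm:curve}. Three questions remain.
\begin{itemize}
\item \textbf{Linear sparsity.} We do not treat $s=\Theta(p)$ with bounded $d$ or bounded SNR. The $O(s)$ error in Step 1 of the proof of Proposition~\ref{prop:reduction} is then as large as $H$.
\item \textbf{Maximum likelihood.} When $\ns d/p$ is bounded, exponentially many supports explain the data equally well. We do not know the error of the MLE in this regime.
\item \textbf{Efficient algorithms.} It would be useful to know which parts of Table~\ref{tab:summary} can be attained in polynomial time.
\end{itemize}

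\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:row}}\label{app:row}

\begin{proof}
(i) We have $\E e^{-\imath_U}=\E\int f_k(W_U+z)\,dz=1$. The pointwise bound follows from $f_k\le\phi(0)$. Let $X_1,X_2,\dots$ be the entries of one row, and put $I_k=\E\imath_U=h(X_1+\dots+X_k+Z)-h(Z)$. The increment $I_k-I_{k-1}$ is the mutual information between $X_1$ and $X_1+\dots+X_k+Z$. It is non-negative, and it is non-increasing in $k$ by data processing. As $I_0=0$ and $I_s=I$, we get $(k/s)I\le I_k\le I$.

(ii) Conditioning reduces entropy, and the Gaussian law maximizes entropy at given variance. Hence
\begin{equation}\label{eq:sandwich}
\tfrac12\E\log(1+K_S/\sigma^2)\le I\le\tfrac12\log(1+\snr).
\end{equation}
If $\tau\to\infty$, then $K_S\ge(1-\eta)\tau$ w.h.p.\ for each $\eta\in(0,1)$. We conclude using $\log(1+(1-\eta)y)\ge(1-\eta)\log(1+y)$ for $y\ge0$.

(iii) and (iv) in case (C). For large $p$ we have $(1-\gamma)^s\ge e^{-2\tau}$. Keeping only the component $K=0$, or only the component $K=1$, gives
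\[
f_k(y)\ge e^{-2\tau}\phi(y),\qquad f_k(y)\ge\gamma k\,e^{-2\tau}(4\pi)^{-1/2}e^{-y^2/2}.
\]
This proves \eqref{eq:pointwise}.

Note that $\E W_U^2\le\tau$ and $\E W_U^4\le3(\tau+\tau^2)$. The first bound in \eqref{eq:pointwise} gives $\E(\imath_U)_+^2\le C\tau\sigma^{-4}$. Alternatively, use the first bound on $\{K_U=0\}$, where it reads $\imath_U\le2\tau$. Use the second on $\{K_U\ge1\}$, an event of probability at most $\tau k/s$. As $(k/s)\log^2(s/k)\le1$, this gives $\E(\imath_U)_+^2\le C\tau(1+\log_+(1/(\sigma\tau)))^2$. Thus
\[
\E(\imath_U)_+^2\le C\tau b^2,\qquad I\le2\tau+\big(\Pro(K_S\ge1)\,\E(\imath_S)_+^2\big)^{1/2}\le C\tau b.
\]
Both (iii) and (iv) follow once we show that $I\ge c\tau b$.

By \eqref{eq:sandwich}, $I\ge c\tau(1+\log(1/\sigma))$. Next, $I=\E\,D(\calN(W_S,\sigma^2)\|f_s)$ and $\Pro(|W_S|\ge1)\ge c\tau$. If $|W_S|\ge1$, the set $\{|y|\ge1\}$ has probability at least $1/2$ under $\calN(W_S,\sigma^2)$. Under $f_s$ it has probability at most $q=\tau+e^{-1/(2\sigma^2)}$. By data processing, the divergence is then at least $\frac12\log(1/q)-\log2$. Therefore
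\[
I\ge c\tau\Big(\min\Big\{\log\frac1\tau,\frac1{2\sigma^2}\Big\}-3\Big)_+.
\]
Since $b\le1+\log(1/\sigma)+\min\{\log_+(1/\tau),\sigma^{-2}\}$, the two lower bounds give $I\ge c\tau b$.

(iv) in case (B). Jensen's inequality gives $\log f_k\ge\log\phi-\tau/(2\sigma^2)$, so $\imath_U\le(\tau+W_U^2+2W_UZ)/(2\sigma^2)$. Hence
\[
\E(\imath_U)_+^2\le C(\tau^2+\tau+\tau\sigma^2)/\sigma^4\le C\,\snr.
\]
Let $V=K_S/\sigma^2$, so that $\E V=\snr$ and $\E V^2\le\snr+\snr^2$. By \eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
\[
2I\ge\E\frac V{1+V}\ge\frac{(\E V)^2}{\E V+\E V^2}\ge\frac{\snr}{2+\snr}.
\]
So $\E(\imath_U)_+^2\le CI$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cavity}}\label{app:cavity}

The recursion \eqref{eq:rde} is the usual one for weighted independent sets \cite{GNS}. Formulas of the same type as \eqref{eq:Psi} are proved for related allocation problems in \cite{BLS,LLM,AS,DA}. We include a direct proof of the version we need. The upper bound follows the scheme of Aizenman, Sims and Starr \cite{ASS}. The lower bound, in the spirit of \cite{AS}, builds a feasible solution from any fixed point.

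\begin{proof}
Let $G$ be the bipartite graph on the columns $S$ and the rows $[n]$, with an edge wherever $B_{ij}=1$. Give each column the weight $\omega_u=x$ and each row the weight $\omega_v=\kappa$. Let $A(G)$ be the maximum weight of an independent set. Then
\[
A(G)=\kappa n+\max_{U\subseteq S}\{x|U|-\kappa|\partial U|\}.
\]
Resampling a row changes $A(G)$ by at most $\kappa$, and $n/s\to\lambda/t$. By the Efron--Stein inequality, $A(G)$ has variance $O(s)$. It therefore suffices to show that $\E A(G)/s$ converges to the maximum $\calB^\star$, over solutions of \eqref{eq:rde}, of
\[
\calB=\E\sfC+\frac\lambda t\E\sfR+\lambda\E\min(\sfC,\sfR).
\]
The solutions form a weakly closed set of pairs of laws on $[0,x]$ and $[0,\kappa]$, and $\calB$ is continuous. Step 3 shows that this set is non-empty, so the maximum is attained.

\emph{Step 1: growing the graph.} Let $G_z$ have $\Pi_z$ columns and $\Pi_{\lambda z/t}$ rows, with $\Pi_{t/z}$ parallel edges between each column and each row, all independently. Adding a vertex with its edges, or adding one edge, changes $A$ by at most $x+\kappa$. The natural coupling thus gives $\E A(G_s)=\E A(G)+o(s)$.

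For a vertex $u$ of a graph $F$, put $m_u(F)=A(F)-A(F-u)\in[0,\omega_u]$. Let $\nu_{\sfC}(F)$ and $\nu_{\sfR}(F)$ be the empirical laws of these numbers over the columns and over the rows. Adding an edge $uv$ lowers $A$ by exactly $\min(m_u,m_v)$, because $A(F+uv)=\max\{A(F-u),A(F-v)\}$. Differentiating in the three Poisson parameters, we obtain, as $z\to\infty$,
\begin{align}
\frac d{dz}\E A(G_z)&=\E\Big[\frac1z\sum_{\text{vertices }u}m_u+\frac t{z^2}\sum_{\text{columns }u}\ \sum_{\text{rows }v}\min(m_u,m_v)\Big]\notag\\
&=\E\,\calB\big(\nu_{\sfC}(G_z),\nu_{\sfR}(G_z)\big)+o(1).\label{eq:derivative}
\end{align}

\emph{Step 2: two random vertices do not interact.} Suppose that $U_1\cup R_1$ and $U_2\cup R_2$ are independent sets, with the $U_i$ made of columns and the $R_i$ of rows. Then $(U_1\cup U_2)\cup(R_1\cap R_2)$ and $(U_1\cap U_2)\cup(R_1\cup R_2)$ are independent, with the same total weight. Applying this to optimal sets shows that
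\[
m_u(F)-m_u(F-u')=A(F)-A(F-u)-A(F-u')+A(F-u-u')
\]
is non-negative if $u$ and $u'$ are on the same side, and non-positive otherwise.

Let $u,u'$ be distinct uniform vertices of $G_z$ on prescribed sides. The total variation distance between $\Pi_\mu$ and $\Pi_\mu+1$ tends to $0$ as $\mu\to\infty$. Deleting a bounded number of uniform vertices therefore changes the law of $G_z$ by $o(1)$ in total variation. In particular, $m_u(G_z)$ and $m_u(G_z-u')$ have the same mean up to $o(1)$. Their difference has a constant sign, so
\begin{equation}\label{eq:decouple}
\E|m_u(G_z)-m_u(G_z-u')|\to0.
\end{equation}
This has two consequences. First, deleting a uniform vertex changes $\nu_{\sfC}$ and $\nu_{\sfR}$ by $\oP(1)$ in Wasserstein distance. Second, for a fixed number of distinct uniform vertices $v_1,\dots,v_r$ on one side, telescoping and repeated use of \eqref{eq:decouple} give
\begin{equation}\label{eq:additive}
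A(G_z)-A(G_z-\{v_1,\dots,v_r\})=\sum_{i=1}^rm_{v_i}(G_z)+\oP(1).
\end{equation}

\emph{Step 3: the upper bound.} Let $u$ be a uniform column of $G_z$, let $\partial u$ be its set of neighbours, and put $G'=G_z-u$. Then
\[
m_u(G_z)=\big(x-A(G')+A(G'-\partial u)\big)_+.
\]
Given $G'$, the set $\partial u$ is a uniform set of rows whose size is asymptotically $\Pi_\lambda$. Let $\Gamma\nu$ be the law of $(x-\sum_{i\le\Pi_\lambda}\sfR_i)_+$ when the $\sfR_i$ have law $\nu$. The map $\Gamma$ is Lipschitz for the Wasserstein distance. By \eqref{eq:additive}, the conditional law of $m_u(G_z)$ given $G'$ is within $\oP(1)$ of $\Gamma\nu_{\sfR}(G')$.

Fix a Lipschitz function $\varphi$, and put $D(F)=\int\varphi\,d\nu_{\sfC}(F)-\int\varphi\,d\Gamma\nu_{\sfR}(F)$. Using the first consequence of \eqref{eq:decouple}, and then conditioning on $G'$,
\begin{align*}
\E D(G_z)^2&=\E\Big[D(G_z)\Big(\varphi(m_u(G_z))-\int\varphi\,d\Gamma\nu_{\sfR}(G_z)\Big)\Big]\\
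&=\E\Big[D(G')\Big(\varphi(m_u(G_z))-\int\varphi\,d\Gamma\nu_{\sfR}(G')\Big)\Big]+o(1)=o(1).
\end{align*}
The same argument applies to rows. Hence every subsequential limit in law of $(\nu_{\sfC}(G_z),\nu_{\sfR}(G_z))$ is supported on solutions of \eqref{eq:rde}. The derivative \eqref{eq:derivative} is therefore at most $\calB^\star+o(1)$. Integrating gives $\limsup\E A(G)/s\le\calB^\star$.

\emph{Step 4: a fractional independent set on the limit tree.} Fix any solution of \eqref{eq:rde}. Consider the Galton--Watson tree in which a column has $\Pi_\lambda$ row children and a row has $\Pi_t$ column children. By \eqref{eq:rde} and Kolmogorov's extension theorem, its vertices can be labelled so that
\[
m_u=\Big(\omega_u-\sum_{v\text{ child of }u}m_v\Big)_+,
\]
and so that, given the unlabelled tree up to generation $r$, the labels in generation $r$ are independent copies of $\sfC$ or $\sfR$, according to type.

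For the root $o$, let $\Delta_o$ be $\omega_o$ minus the sum of the labels of its neighbours. Let $y_o$ be $1$, $\frac12$ or $0$ according as $\Delta_o$ is positive, zero or negative. Let $y_o^{(r)}$ be the conditional expectation of $y_o$ given the unlabelled ball of radius $r\ge1$ around $o$. It is a deterministic function of that ball.

Now take two independent labelled trees, rooted at a column $u$ and at a row $v$, and join the roots by an edge. Seen from either root, this is a labelled tree of the same kind with one extra child at the root. Define $\Delta_u,\Delta_v,y_u,y_v$ accordingly. Then $m_u=(\Delta_u+m_v)_+$ and $m_v=(\Delta_v+m_u)_+$. If $m_u>m_v$, then $\Delta_u>0>\Delta_v$, and symmetrically if $m_v>m_u$. If $m_u=m_v>0$, then $\Delta_u=\Delta_v=0$. If $m_u=m_v=0$, then $\Delta_u,\Delta_v\le0$. In all cases
\[
y_u+y_v\le1,\qquad y_um_v+y_vm_u=\min(m_u,m_v).
\]
By martingale convergence, $y_u^{(r)}$ and $y_v^{(r)}$ converge in $L^1$ to the conditional expectations of $y_u$ and $y_v$ given the whole unlabelled tree. Hence
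\[
\epsilon_r=\E\big(y_u^{(r)}+y_v^{(r)}-1\big)_+\to0\qquad\text{as }r\to\infty.
\]

In the original tree, $\omega_oy_o=(\Delta_o)_++y_o\sum_{v\sim o}m_v$. Poisson size-biasing gives $x\,\E y_o=\E\sfC+\lambda\E[y_um_v]$ for a column root, and $\kappa\,\E y_o=\E\sfR+t\,\E[y_vm_u]$ for a row root. The first quantity plus $\lambda/t$ times the second equals $\calB$.

\emph{Step 5: the lower bound.} Assign to each vertex $u$ of $G$ the value $y_u^{(r)}$ of its ball of radius $r$ if that ball is a tree, and $0$ otherwise. Draw $\vartheta$ uniformly from $[0,1]$. Select the columns with value above $\vartheta$ and the rows with value above $1-\vartheta$. For every edge with both ends selected, discard its row. The result is an independent set, and averaging over $\vartheta$ gives
\[
A(G)\ge\sum_u\omega_uy_u^{(r)}-\kappa\sum_{\text{edges }uv}\big(y_u^{(r)}+y_v^{(r)}-1\big)_+.
\]
Balls of fixed radius around a vertex of $G$, or around an edge conditioned to be present, converge in law to the corresponding balls in the trees of Step 4. Therefore $\liminf\E A(G)/s\ge\calB-\kappa\lambda\epsilon_r$. We let $r\to\infty$ and maximize over the solutions of \eqref{eq:rde}.
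\end{proof}

\end{document}
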